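\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Privacy for Wishart Projections:\\ A Spectral Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hu, D\"ungler, Sch\"olkopf and Sanyal modelled a LoRA update as multiplication by a $d\times d$ Wishart matrix $M$ of rank $r$, and gave privacy bounds for three mechanisms built from it. We improve all three analyses and prove matching lower bounds. Our main result is the exact limiting privacy profile of $V\mapsto MV+\sigma\Xi$ on matrices with operator norm at most $R$ and Frobenius sensitivity $\Delta$. For square matrices and $1\ll r\ll d$, put $\lambda=2dR^2/(r\sigma)^2$. If $\lambda<1$, the profile is that of a Gaussian mechanism with sensitivity $\Delta/(1-\lambda)$, whereas conditioning on $M$ gives the diverging sensitivity $\Delta\sqrt{1+d/r}$. If $\lambda\ge1$, no privacy survives in the limit. We treat every aspect ratio and also give an explicit finite-dimensional bound. For the noise-free vector mechanism we determine $\eps$ up to universal constants, replacing a dependence on $d$ by $\sqrt d$. For $M(V+\sigma\Xi)$ we remove a dimension factor from $\delta$, and we find the exact R\'enyi curve when $V$ has more than $r$ columns.
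\end{abstract}

\section{Introduction}
Differential privacy (DP)~\cite{DMNS} bounds what a released model can reveal about one training example. In learning, it is usually obtained by adding Gaussian noise to clipped gradients~\cite{Abadi}. Low-rank adaptation (LoRA)~\cite{LoRA} brings a second source of randomness, since a step taken with a fresh Gaussian adapter multiplies the gradient by a Wishart matrix~\cite{Flora}. Hu, D\"ungler, Sch\"olkopf and Sanyal~\cite{HDSS} asked how much privacy this multiplication supplies, and introduced the following mechanisms.

\begin{defn}[Projection mechanisms~\cite{HDSS}]
Let $G\in\R^{d\times r}$ and $\Xi\in\R^{d\times n}$ be independent standard Gaussian matrices, and let $M=GG^\top/r$. For $v\in\R^d$, $V\in\R^{d\times n}$ and $\sigma>0$, set
\[
\cA_0(v)=Mv,\qquad \cA_1(V)=MV+\sigma\Xi,\qquad \cA_2(V)=M(V+\sigma\Xi).
\]
The matrix $M$ is not released.
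\end{defn}

They gave one privacy theorem for each mechanism, without matching lower bounds. We know of no later improvement. The hardest case is $\cA_1$, because the columns of $V$ that do not change between neighbouring datasets carry information about $M$. The analysis in~\cite{HDSS} conditions on the part of $M$ that these columns touch. Once they span $r$ dimensions, that part is all of $M$, and the sensitivity is inflated by a factor of about $\sqrt{1+d/r}$.

We show that the additive noise also protects $M$. Below a spectral threshold the inflation is bounded, and we compute it exactly. Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item For $\cA_0$ we determine the optimal $\eps$ up to universal constants (Theorem~\ref{thm:vec}). For well-aligned inputs it is smaller than the earlier bound by a factor of order $\min\{d/r,\sqrt{d/\log(1/\delta)}\}$.
\item For $\cA_1$ we find the limiting worst-case privacy profile and its phase transition (Theorem~\ref{thm:main}), and we prove a finite-dimensional guarantee (Theorem~\ref{thm:finite}). Neither uses column alignment or group privacy. These results also correct the large-rank theorem of~\cite{HDSS}, which fails in part of its stated range.
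\item For $\cA_2$ we replace a factor $\min\{n,d\}$ in $\delta$ by the constant $e$, and we give a R\'enyi bound that is exact for $n>r$ (Theorem~\ref{thm:small}).
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:vec} treats vectors and Section~\ref{sec:noisy} treats the two noisy mechanisms. Section~\ref{sec:disc} discusses earlier work and open problems. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The pairing $\ip AB=\tr A^\top B$ is bilinear, also for complex matrices. The standard normal density and distribution function are $\phi$ and $\Phi$. Throughout, $m=\min\{n,d\}$.

\begin{defn}[Privacy profile]
Given a symmetric adjacency relation $\sim$, the privacy profile of a mechanism $\cA$ is
\[
\delta_\cA(\eps)=\sup_{V\sim V'}\ \sup_E\ \bigl[\Pr(\cA(V)\in E)-e^\eps\Pr(\cA(V')\in E)\bigr],\qquad\eps\ge0 .
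\]
The mechanism is $(\eps,\delta)$-DP if and only if $\delta\ge\delta_\cA(\eps)$.
\end{defn}

The Gaussian mechanism with sensitivity-to-noise ratio $\nu$ has profile~\cite{BW,DRS}
\begin{equation}\label{eq:dG}
\delta_G(\eps;\nu)=\sup_{x\in\R}\,[\Phi(x+\nu)-e^\eps\Phi(x)]
=\Phi\Bigl(\frac\nu2-\frac\eps\nu\Bigr)-e^\eps\Phi\Bigl(-\frac\nu2-\frac\eps\nu\Bigr).
\end{equation}
This is continuous and increasing in $\nu$, and tends to $1$ as $\nu\to\infty$. We also use the R\'enyi divergence $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q(dP/dQ)^\alpha$ for $\alpha>1$. It equals $\alpha\nu^2/2$ for the Gaussian mechanism, and worst-case bounds on it add under adaptive composition~\cite{Mironov}.

\section{The Vector Projection Mechanism: Matching Bounds}\label{sec:vec}
Let $d\ge2$, and let the query $f$ take values in the unit sphere of $\R^d$. As in~\cite{HDSS}, its minimum alignment $\rho=\cos\theta$ is the least value of $\ip{f(S)}{f(S')}$ over neighbouring datasets. Let $t_r(\cdot)$ be the Student quantile function with $r$ degrees of freedom, and put $N=d+r-1$.

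\begin{thm}\label{thm:vec}
\begin{enumerate}[label=(\alph*)]
\item Let $0<\delta'<1/3$ and suppose that $a:=\rho-\sqrt{(1-\rho^2)/r}\;t_r(1-\delta')>0$. Put $\omega=1/a-1$ and $\ell'=\log(1/\delta')$. Then $S\mapsto Mf(S)$ is $(\eps,3\delta')$-DP with
\[
\eps=\omega\bigl(r-1+\sqrt{N\ell'}+\ell'\bigr)+\frac N2\bigl(\omega-\log(1+\omega)\bigr).
\]
\item There are universal constants $\delta_0,\theta_0>0$ with the following property. Let $\delta\le\delta_0$, $\ell=\log(1/\delta)$, $r\ge\ell$ and $\sqrt\delta\le\theta\le\theta_0$. The least $\eps^*$ for which the mechanism is $(\eps^*,\delta)$-DP satisfies, up to universal constants,
\[
\eps^*\asymp(r+\sqrt{d\ell})\,\omega_0+d\,\omega_0^2,\qquad \omega_0=\theta\sqrt{\ell/r}+\theta^2 .
\]
\end{enumerate}
\end{thm}

The hypothesis $a>0$ is that of~\cite[Section~3.1]{HDSS}. The bound there is of order $N\omega$ for small $\theta$, because the two terms of the privacy loss are bounded separately. Their parts proportional to $d$ cancel to first order, and our proof keeps this cancellation.

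\medskip\noindent\textbf{On the choice of rank.} Part (b) simplifies to
\[
\eps^*\asymp\theta\bigl(\sqrt{r\ell}+\ell\sqrt{d/r}\bigr)
\]
whenever the right side is at most $\ell$. For $\ell\le r\le d$ and small $\theta$, the earlier bound is of order $\theta d\sqrt{\ell/r}$, which is at best $\theta\sqrt{d\ell}$. The true optimum is $\theta d^{1/4}\ell^{3/4}$, reached at $r\asymp\sqrt{d\ell}$.

\section{The Noisy Projection Mechanisms}\label{sec:noisy}
\subsection{Noise after the projection: large rank}
\subsubsection{Setting and Main Theorem}
\begin{defn}[Adjacency]\label{def:adj}
Matrices $V,V'\in\R^{d\times n}$ are adjacent if $\|V\|,\|V'\|\le R$ and $\|V-V'\|_F\le\Delta$. We write $\delta_1$ for the profile of $\cA_1$ under this relation.
\end{defn}

Any query of Frobenius sensitivity $\Delta$ can be brought into this class by capping its singular values at $R$. Capping is the Euclidean projection onto a convex set, so it does not increase sensitivity. The relevant signal-to-noise ratio is
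\[
\kappa_d=\frac{R\sqrt d}{r\sigma}.
\]

\begin{thm}[Limiting privacy profile]\label{thm:main}
Let $d\to\infty$, with $n,r,R,\Delta,\sigma$ depending on $d$ in such a way that
\[
\Delta/\sigma\to\mu\in(0,\infty),\qquad \kappa_d\to\kappa\in[0,\infty),\qquad m/d\to\gamma\in[0,1].
\]
Put $\lambda=\kappa^2(\gamma+\sqrt\gamma)$, and for $\lambda<1$ put
\[
F=F(\kappa,\gamma)=\frac{1+2(1-\gamma)\kappa^2-\gamma(1-\gamma)\kappa^4}{\bigl(1-2\gamma\kappa^2-\gamma(1-\gamma)\kappa^4\bigr)^2}.
\]
Fix $\eps\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda<1$, then $\limsup\delta_1(\eps)\le\delta_G(\eps;\mu\sqrt F)$.
\item If $r/d\to0$ and $\Delta/(R\sqrt m)\to0$, then
\[
\lim\delta_1(\eps)=\begin{cases}\delta_G(\eps;\mu\sqrt F),&\lambda<1,\\ 1,&\lambda\ge1.\end{cases}
\]
\end{enumerate}
\end{thm}

The condition $\Delta/(R\sqrt m)\to0$ says that the sensitivity is small compared with the Frobenius radius of the input class. For $n\ge d$, the inflation factor is $\sqrt F=1/(1-2\kappa^2)$. For $n=o(d)$ it is $\sqrt{1+2\kappa^2}$, and there is no transition at finite $\kappa$.

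The same method gives a bound in fixed dimension that allows exponentially small $\delta$.

\begin{thm}[Finite-dimensional guarantee]\label{thm:finite}
Let $d\ge7$ and $e^{-d}\le\beta<1/2$, and suppose that $\kappa_d\sqrt{\log(1/\beta)}\le1/10$. Then for all $n$ and all $\eps\ge0$,
\[
\delta_1(\eps)\le\delta_G\Bigl(\eps;\ \frac\Delta\sigma\bigl(1+50\,\kappa_d\sqrt{\log(1/\beta)}\bigr)\Bigr)+(1+e^\eps)\beta .
\]
\end{thm}

Some restriction on $R$ is necessary. Far above the threshold, keeping $M$ secret gains nothing.

\begin{prop}\label{prop:public}
Suppose that $r\to\infty$ and $(\Delta/\sigma)\sqrt{1+d/r}\to\nu\in(0,\infty)$. Then $\limsup\delta_1(\eps)\le\delta_G(\eps;\nu)$ for any $R$, even if $M$ is published. If also $m\ge2$, $R\ge2\Delta$ and $R\sqrt m/(r\sigma)\to\infty$, then $\delta_1(\eps)\to\delta_G(\eps;\nu)$ with $M$ secret.
\end{prop}

\subsubsection{Proof Sketch}
Take $\sigma=1$, put $H=V'-V$, and let $Y_t=M(V+tH)+\Xi$. For any event $E$, the derivative of $\Pr(Y_t\in E)$ is $\E[\mathbf 1_E(Y_t)\ip\Xi{MH}]$. The score $\ip\Xi{MH}$ has variance about $(1+d/r)\|H\|_F^2$. We may replace it by any variable with the same conditional mean given $Y_t$.

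\noindent\textbf{Removing $M$.} Repeated integration by parts in $G$ turns the score into a sum of Hermite polynomials in $\Xi$ alone, plus one remainder that still contains $M$ (Lemma~\ref{lem:score}).

\noindent\textbf{Summing the series.} The variance of the $k$th term is bounded by a weighted count of walks of length $k$ (Lemma~\ref{lem:norm}). These bounds are summable exactly when $\lambda<1$, and their sum tends to $\mu^2F$. Partial sums of the series are asymptotically Gaussian (Lemma~\ref{lem:clt}). Hence $\Phi^{-1}(\Pr(Y_t\in E))$ is asymptotically $\mu\sqrt F$-Lipschitz in $t$, which gives (a).

\noindent\textbf{The matching attack.} Suppose that all $m$ singular values of $V$ equal $R$ and that $H$ is parallel to $V$. Then every variance bound is asymptotically an equality. The attacker evaluates the truncated Hermite series at the output and thresholds it.

\subsubsection{Comparison with the Gaussian Mechanism and Earlier Bounds}
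Since $F\ge1$, in the regime of Theorem~\ref{thm:main}(b) the mechanism $\cA_1$ is never more private than $V+\sigma\Xi$. It is equally private when $r\gg R\sqrt d/\sigma$. For $n\ge d$, matching a Gaussian mechanism with noise level $\sigma_0$ requires, asymptotically,
\[
\sigma=\frac{\sigma_0}2+\sqrt{\frac{\sigma_0^2}4+\frac{2dR^2}{r^2}} .
\]
Conditioning on $M$ would call for $\sigma_0\sqrt{1+d/r}$ instead.

The theorem in~\cite[Section~4.1]{HDSS} concerns matrices with unit columns, $k$ of which move by at most $\Delta_v$. When the other columns span at least $r$ dimensions, its effective sensitivity is of order $k\Delta_v\sqrt{d/r}$. Ours is $\sqrt{kF}\,\Delta_v$ below the threshold. For example, let $n=d$, keep $R$, $\sigma$, $k$ and $\Delta_v$ fixed, and take $r=C\sqrt d$ with $C$ large. The earlier bound on $\eps$ grows like $d^{1/4}$, while ours stays bounded.

When the other columns span $p<r$ dimensions, that theorem has a factor of order $\sqrt{dp}/r$ in place of $\sqrt{d/r}$. This cannot hold in general. Take $V_\pm=[e_1,(e_2\pm e_1)/\sqrt2]$, fix $\sigma$, and let $r/\sqrt d\to\infty$. In the notation of~\cite{HDSS}, $p=1$ and $\rho_\perp=1$, so the stated $\eps$ tends to $0$ for every fixed $\delta$. Yet entry $(1,2)$ of $\cA_1(V_\pm)$ converges to $\cN(\pm1/\sqrt2,\sigma^2)$. The proof there treats the Gaussian factor, restricted to a certain row space, as having independent identically distributed entries, although that space depends on the factor.

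\subsection{Noise before the projection: small rank}
\subsubsection{Main Theorem}
Here $V\sim V'$ means only that $\|V-V'\|_F\le\Delta$.

\begin{thm}\label{thm:small}
Let $r<d$, $\mu=\Delta/\sigma$ and $\mathsf B\sim\mathrm{Beta}(\frac r2,\frac{d-r}2)$.
\begin{enumerate}[label=(\alph*)]
\item If $2\le r\le d-2$, then for all $a\in(0,1)$ and $\eps\ge0$,
\[
\delta_{\cA_2}(\eps)\le\delta_G(\eps;\mu\sqrt a)+\min\{m,e\}\Pr(\mathsf B>a).
\]
\item For all $\alpha>1$,
\[
\sup_{V\sim V'}D_\alpha\bigl(\cA_2(V)\,\|\,\cA_2(V')\bigr)\le\frac1{\alpha-1}\log\E\exp\Bigl(\frac{\alpha(\alpha-1)\mu^2}2\,\mathsf B\Bigr),
\]
with equality if $n>r$.
\end{enumerate}
\end{thm}

\subsubsection{Proof Sketch}
As observed in~\cite{HDSS}, given $M$ the squared sensitivity is a weighted average of Beta variables. We apply Jensen's inequality to this average where they use a union bound. For the equality, $r$ very long columns reveal $M$, and one further column carries the difference.

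\subsubsection{Comparison with the Gaussian Mechanism and Earlier Bounds}
The bound in~\cite[Section~4.2]{HDSS} is (a) with $m$ in place of $\min\{m,e\}$ and with a larger Gaussian term. Part (b) needs no failure event, so it composes directly over steps that use fresh projections. Since $\mathsf B<1$ almost surely, it is strictly below the Gaussian value $\alpha\mu^2/2$ at every rank $r<d$. The corresponding comparison in~\cite{HDSS} requires $\log m\lesssim r\ll d$.

\section{Discussion and Open Questions}\label{sec:disc}
\textbf{Related works.} The mechanisms, the density of $Mv$, the variables $A$ and $B$ of Appendix~\ref{app:vec}, and the Beta reduction for $\cA_2$ are all from~\cite{HDSS}. Beta-distributed sensitivities also appear in private slicing~\cite{RR}. Privacy from a secret Gaussian sketch was proved in~\cite{BBDS} and refined in~\cite{Lev25,Lev26}. There the output is itself Gaussian, so its divergences have closed forms, which is not the case for $\cA_1$. Pierquin et al.~\cite{Pierquin} use Fisher information to study amplification by a hidden Gaussian factor in synthetic data. Our score argument is in the same spirit.

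For $V=RI_d$, the symmetric part of $\cA_1(V)$ is a spiked Wigner matrix, and $\lambda=1$ is its Baik--Ben Arous--P\'ech\'e threshold~\cite{BBP}. Gaussian limits of likelihood ratios and optimal spectral tests below such thresholds are known for fixed spiked models~\cite{OMH,EKJ,JCL}, and our attack is a relative of those tests. A privacy guarantee needs in addition a bound that is uniform over all adjacent pairs. In our setting the rank also grows, possibly almost linearly in $d$. Hermite and cumulant expansions are standard in the low-degree analysis of spiked models~\cite{SW}. Here the expansion has an exact remainder, so it controls every test. Passing from a derivative bound to a Lipschitz bound on $\Phi^{-1}$ is an idea of Bakry and Ledoux~\cite{BL}.

\medskip\noindent\textbf{Discussion.} Theorem~\ref{thm:main} is asymptotic, and its lower bound needs $r=o(d)$. We do not know the exact profile for $r\asymp d$, or the rate at which privacy is lost just above the threshold. The constants in Theorem~\ref{thm:finite} are not optimised. Finally, Theorems~\ref{thm:vec}--\ref{thm:finite} concern one release with a fresh, secret $M$. They do not cover a published adapter, or a frozen adapter reused on gradients that depend on it.

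\begin{thebibliography}{99}\small
\bibitem{Abadi} M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
\bibitem{BBP} J. Baik, G. Ben Arous, S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Ann. Probab., 2005.
\bibitem{BL} D. Bakry, M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent. Math., 1996.
\bibitem{BW} B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML, 2018.
\bibitem{Bentkus} V. Bentkus. On Hoeffding's inequalities. Ann. Probab., 2004.
\bibitem{BBDS} J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.
\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. Probab. Theory Related Fields, 2009.
\bibitem{DRS} J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.
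\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{EKJ} A. El Alaoui, F. Krzakala, M. Jordan. Fundamental limits of detection in the spiked Wigner model. arXiv:1806.09588.
\bibitem{vEH} T. van Erven, P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. IEEE Trans. Inform. Theory, 2014.
\bibitem{Flora} Y. Hao, Y. Cao, L. Mou. Flora: Low-rank adapters are secretly gradient compressors. ICML, 2024.
\bibitem{LoRA} E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
\bibitem{HDSS} Y. Hu, J. D\"ungler, B. Sch\"olkopf, A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, January 2026.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JCL} J. H. Jung, H. W. Chung, J. O. Lee. Weak detection in the spiked Wigner model with general rank. arXiv:2001.05676.
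\bibitem{LM} B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
\bibitem{Lev25} O. Lev et al. The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches. arXiv:2505.24603.
\bibitem{Lev26} O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600.
\bibitem{Mironov} I. Mironov. R\'enyi differential privacy. CSF, 2017.
\bibitem{OMH} A. Onatski, M. Moreira, M. Hallin. Signal detection in high dimension: the multispiked case. Ann. Statist., 2014.
\bibitem{Pierquin} C. Pierquin, A. Bellet, M. Tommasi, M. Boussard. Privacy amplification persists under unlimited synthetic data release. arXiv:2602.04895.
\bibitem{RR} A. Rakotomamonjy, L. Ralaivola. Differentially private sliced Wasserstein distance. ICML, 2021.
\bibitem{SW} T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.
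\end{thebibliography}

\appendix
\section{Mathematical Preliminaries}
For a random variable, $X=O(b)$ means that $\|X\|_{L^q}=O(b)$ for every fixed $q<\infty$. By H\"older's inequality such bounds multiply. An $a\times b$ standard Gaussian matrix has operator norm $O(\sqrt a+\sqrt b)$.

\paragraph{Wick polynomials.} For a real polynomial $g$ on $\R^{d\times n}$, put $g^\diamond(y)=\E\,g(y+i\Xi')$, where $\Xi'$ is an independent copy of $\Xi$. This replaces each monomial by the corresponding product of Hermite polynomials. We use three standard facts~\cite{Janson}.
\begin{enumerate}[label=(W\arabic*)]
\item For complex $\Theta$, $\E[e^{\ip\Theta\Xi}g^\diamond(\Xi)]=g(\Theta)e^{\ip\Theta\Theta/2}$.
\item $\E[g^\diamond(\Xi)h^\diamond(\Xi)]=\E[g(\zeta)\overline{h(\zeta)}]=:\ip gh_*$, where $\zeta$ has independent circular complex Gaussian entries of variance $1$. The monomials $\Theta^\alpha$ are orthogonal for this product, with squared norm $\alpha!$. So different degrees are orthogonal, and multiplication by a coordinate $\Theta_a$ is adjoint to $\partial_a$.
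\item If $g$ is homogeneous of degree $k$ and $q\ge2$, then $\|g^\diamond(\Xi)\|_{L^q}\le(q-1)^{k/2}\|g\|_*$.
\end{enumerate}

\paragraph{Poincar\'e inequalities.} A polynomial $T$ of a standard Gaussian vector satisfies $\Var T\le\E\|\nabla T\|^2$. By~\cite[Theorem~2.2]{Chatterjee}, it also satisfies
\begin{equation}\label{eq:chat}
d_{\rm TV}\bigl(T,\cN(\E T,\Var T)\bigr)\le\frac{2\sqrt5\,(\E\|\nabla T\|^4)^{1/4}(\E\|\nabla^2T\|^4)^{1/4}}{\Var T}.
\end{equation}

\paragraph{From derivatives to privacy.} Let $\cI=\phi\circ\Phi^{-1}$. If $Z\sim\cN(0,\nu^2)$ and $E$ is any event, then
\begin{equation}\label{eq:half}
|\E[Z\mathbf 1_E]|\le\nu\,\cI(\Pr E),
\end{equation}
because the extreme values at fixed $\Pr E$ are attained on half-lines.

\begin{lem}\label{lem:path}
Let $p:[0,1]\to[0,1]$ be $C^1$ and let $0<\beta<1/2$. Suppose that $|p'|\le\nu\,\cI(p)$ wherever $p\in[\beta,1-\beta]$. Then $p(0)-e^\eps p(1)\le\delta_G(\eps;\nu)+(1+e^\eps)\beta$.
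\end{lem}
\begin{proof}
Let $\tilde p$ be $p$ clipped to $[\beta,1-\beta]$. Since $(\Phi^{-1})'=1/\cI$, the function $\Phi^{-1}(\tilde p)$ is $\nu$-Lipschitz. Now use \eqref{eq:dG} and $|p-\tilde p|\le\beta$.
\end{proof}

\begin{lem}\label{lem:hazard}
If $0<p\le1/2$ and $q=1+2\log(1/p)$, then $\sqrt{q-1}\;p^{1-1/q}\le3.4\,\cI(p)$.
\end{lem}
\begin{proof}
Write $p=1-\Phi(x)$ with $x\ge0$. The hazard rate $h=\phi/(1-\Phi)$ is increasing, with $h(x)\ge x$ and $h(0)^2=2/\pi$. Hence
\[
\log(1/p)=\log2+\int_0^xh\le\Bigl(1+\frac\pi2\log2\Bigr)h(x)^2 .
\]
The claim follows from $p\,h(x)=\cI(p)$, $p^{-1/q}\le\sqrt e$ and $2e(1+\frac\pi2\log2)<3.4^2$.
\end{proof}

\section{Privacy Analysis of the Vector Mechanism}\label{app:vec}
Let $v$ be a unit vector. Conditioning on $G^\top v$ shows that
\begin{equation}\label{eq:Mv}
y:=rMv=Xv+\sqrt X\,z,
\end{equation}
where $X\sim\chi^2_r$ and $z$ is an independent standard Gaussian vector in $v^\perp$. So on $\{\ip vy>0\}$ the density of $y$ is
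\[
c_{d,r}\,\ip vy^{(r-d-1)/2}\exp\Bigl(-\frac{\|y\|^2}{2\ip vy}\Bigr).
\]
Let $v'$ be a unit vector at angle $\vartheta$ from $v$, and let $z_1$ be the coordinate of $z$ in the plane of $v$ and $v'$. Put
\[
A=\frac{\ip{v'}y}{\ip vy}=\cos\vartheta+\sin\vartheta\,\frac{z_1}{\sqrt X},\qquad
B=\frac{\|y\|^2}{\ip vy}=X+\|z\|^2 .
\]
Here $B$ is the squared length of a standard Gaussian vector in $\R^N$, and $A$ is a function of its direction. So $A$ and $B$ are independent.

The log-likelihood ratio $L$ of $v$ against $v'$ is $+\infty$ if $A\le0$. Otherwise, with $w=1/A-1$, it equals $\frac{r-d-1}2\log(1+w)+\frac B2w$. We rewrite this as
\begin{equation}\label{eq:L}
L=(r-1)\log(1+w)+\frac N2\bigl(w-\log(1+w)\bigr)+\frac{B-N}2\,w .
\end{equation}
The profile of the pair $(v,v')$ is $\E(1-e^{\eps-L})_+$, which is at most $\Pr(L>\eps)$.

\begin{proof}[Proof of Theorem~\ref{thm:vec}(a)]
Neighbours have $\vartheta\le\theta<\pi/2$, and $\sqrt r\,z_1/\sqrt X$ is a Student variable. So $|A-1|\le1-a$ with probability at least $1-2\delta'$. On this event $|w|\le\omega$, and the first term of \eqref{eq:L} is at most $(r-1)\omega$.

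The function $\psi(A)=\log A+1/A-1=w-\log(1+w)$ has derivative $(A-1)/A^2$. Hence $\psi(1+x)\le\psi(1-x)\le\psi(a)$ for $0\le x\le1-a$. The second term is therefore at most $\frac N2(\omega-\log(1+\omega))$.

By~\cite[Lemma~1]{LM}, each of $\pm(B-N)$ exceeds $2\sqrt{N\ell'}+2\ell'$ with probability at most $\delta'$. Given $A$, only the sign that agrees with $w$ matters. By independence, the third term is at most $\omega(\sqrt{N\ell'}+\ell')$ outside a further event of probability $\delta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vec}(b)]
Write $Q=(r+\sqrt{d\ell})\omega_0+d\omega_0^2$. Below, $c,c',C$ are positive universal constants.

\emph{Upper bound.} Take $\delta'=\delta/3$, so that $\ell'\le2\ell\le2r$. For $u\ge0$ we have $\Pr(z_1/\sqrt X>u)\le\E e^{-u^2X/2}=(1+u^2)^{-r/2}$. This gives $t_r(1-\delta')\le C\sqrt\ell$. For small $\theta_0$ it follows that $a\ge1/2$ and $\omega\le\min\{1,C\omega_0\}$. Part (a) and $\omega-\log(1+\omega)\le\omega^2/2$ now give $\eps^*\le CQ$.

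\emph{Lower bound.} Take a pair with $\vartheta=\theta$. The $\chi^2_N$ density $f_N$ satisfies $f_N(N)\ge c/\sqrt N$ by Stirling's formula. It also satisfies $f_N(N(1+x))\ge f_N(N)e^{-x-Nx^2/4}$ for $x\ge0$. Integrating over an interval of length $\sqrt N$ gives $\Pr(B\ge N+u\sqrt N)\ge ce^{-u^2}$ for $u\ge0$. Also $\Pr(X\le2r)\ge1/2$. For small $\delta_0$, each of the independent events
\[
\bigl\{B\ge N+\tfrac14\sqrt{N\ell}\bigr\},\qquad \bigl\{z_1/\sqrt X\le-\sqrt{\ell/(32r)}\bigr\}
\]
therefore has probability at least $\delta^{1/8}$.

On their intersection, either $L=\infty$ or $w\ge1-A\ge c\omega_0$. All three terms of \eqref{eq:L} are then nonnegative and increasing in $w\ge0$, so $L\ge2c'Q$. At $\eps=c'Q$ the profile is at least $(1-e^{-c'Q})\delta^{1/4}$. Since $Q\ge\theta\ge\sqrt\delta$, this is at least $c\delta^{3/4}$, which exceeds $\delta$ for small $\delta_0$.
\end{proof}

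\section{Privacy Analysis of the Matrix Mechanisms}
\subsection{Proofs for large rank}
By scaling we take $\sigma=1$ in this subsection. For $V,H\in\R^{d\times n}$ define
\[
\Lambda(\Theta)=\frac{\Theta V^\top+V\Theta^\top}r,\qquad
g_k(\Theta)=\ip\Theta{\Lambda(\Theta)^kH},\qquad
h_k(\Theta)=\ip\Theta{\Lambda(\Theta)^kMH}.
\]
Both polynomials are homogeneous of degree $k+1$. We form $h_k^\diamond$ with $M$ held fixed.

\begin{lem}[Score expansion]\label{lem:score}
Let $Y=MV+\Xi$ and $s^{(K)}=\sum_{k<K}g_k^\diamond(\Xi)+h_K^\diamond(\Xi)$. For every $K\ge0$ and every measurable $\varphi$ of polynomial growth,
\[
\frac{d}{dt}\Big|_{t=0}\E\,\varphi\bigl(M(V+tH)+\Xi\bigr)=\E[\varphi(Y)\,s^{(K)}].
\]
The summands of $s^{(K)}$ are centred and orthogonal.
\end{lem}
\begin{proof}
The last sentence is (W2), applied given $M$. Differentiating the Gaussian density of the output given $M$ proves the identity for $s^{(0)}=\ip\Xi{MH}$. It remains to show that $\E[s^{(K)}-s^{(K+1)}\mid Y]=0$.

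Fix a purely imaginary $\Theta$ and write $\Lambda=\Lambda(\Theta)$. Let
\[
\chi=e^{\ip\Theta{MV}}=\exp\bigl(\tfrac12\tr G^\top\Lambda G\bigr),
\]
which has modulus one. Gaussian integration by parts gives
\[
\E[G_{ia}G_{ja}\chi]=\mathbf 1_{i=j}\,\E\chi+\E[(\Lambda G)_{ia}G_{ja}\chi].
\]
Averaging over $a\in[r]$ yields $\E[(M-I-\Lambda M)\chi]=0$. Since $s^{(K)}-s^{(K+1)}=(h_K-g_K-h_{K+1})^\diamond(\Xi)$, (W1) gives
\[
\E\bigl[e^{\ip\Theta Y}(s^{(K)}-s^{(K+1)})\bigr]
=e^{\ip\Theta\Theta/2}\,\bigl\langle\Theta,\ \Lambda^K\,\E[(M-I-\Lambda M)\chi]\,H\bigr\rangle=0 .
\]
Uniqueness of Fourier transforms of finite signed measures finishes the proof.
\end{proof}

Let $J\in\R^{d\times n}$ have ones in its $m$ diagonal positions and zeros elsewhere. Define
\begin{equation}\label{eq:u}
u_k(x,y)=\sum_{j\ge0}\binom{k+1}{2j}x^{k-j}y^j=\frac{(x+\sqrt{xy})^{k+1}+(x-\sqrt{xy})^{k+1}}{2x}.
\end{equation}
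This is a homogeneous polynomial of degree $k$ with nonnegative coefficients.

\begin{lem}[Variance of one term]\label{lem:norm}
Let $\|V\|\le R$, $W\in\R^{d\times n}$ and $g(\Theta)=\ip\Theta{\Lambda(\Theta)^kW}$. Then
\[
\|g\|_*^2\le(k+1)(R/r)^{2k}\,u_k(m+2k,d+2k)\,\|W\|_F^2 .
\]
If $V=RJ$ and $W$ is a multiple of $J$, then $\nabla g=(k+1)\Lambda^kW$ and
\[
\|g\|_*^2\ge(k+1)(R/r)^{2k}\,u_k(m,d)\,\|W\|_F^2 .
\]
\end{lem}
\begin{proof}
\emph{Step 1: reduction to a matrix moment.} Write $P=\Lambda^kW$, so that $g=\sum_a\Theta_aP_a$. By (W2) and Euler's identity,
\[
\sum_a\|\partial_ag\|_*^2=(k+1)\|g\|_*^2,\qquad \|g\|_*^2=\sum_a\ip{\partial_ag}{P_a}_* .
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:CS}
\|g\|_*^2\le(k+1)\,\E\|\Lambda(\zeta)^kW\|_F^2 .
\end{equation}
If $W=cV$, then $g=\frac{cr}2\tr\Lambda^{k+1}$. In that case $\nabla g=(k+1)P$, and \eqref{eq:CS} is an equality.

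\emph{Step 2: expansion over walks.} Multiplying $V$, $W$ and $\zeta$ on the left by an orthogonal matrix, we may assume that $VV^\top=\mathrm{diag}(v_i^2)$ with $v_i^2\le R^2\mathbf 1_{i\le m}$. The matrix $\Lambda=\Lambda(\zeta)$ is symmetric and circular Gaussian, with
\[
\E[\Lambda_{ij}\overline{\Lambda_{i'j'}}]=\Sigma_{ij}\bigl(\mathbf 1_{(i,j)=(i',j')}+\mathbf 1_{(i,j)=(j',i')}\bigr),\qquad
\Sigma_{ij}=\frac{v_i^2+v_j^2}{r^2}.
\]
Its law is invariant under conjugation by diagonal sign matrices, so $\E[(\Lambda^k)^*\Lambda^k]$ is diagonal. By Wick's formula, its diagonal entry at $i_0$ is
\begin{equation}\label{eq:walk}
\sum_{i_k}\E|(\Lambda^k)_{i_0i_k}|^2=\sum_{i_1,\dots,i_k}\tau(i_0,\dots,i_k)\prod_{t=1}^k\Sigma_{i_{t-1}i_t}.
\end{equation}
Here $\tau\ge1$ counts the ways to order and orient the $k$ labelled steps so that they again form a walk from $i_0$ to $i_k$. A loop has two orientations.

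To bound $\tau$, attach an extra starting half-edge at $i_0$ and an extra ending half-edge at $i_k$. A vertex $j$ that occurs $c_j$ times in $(i_0,\dots,i_k)$ then carries $2c_j$ half-edges. Each traversal pairs them, matching every arrival with the next departure, and these pairings determine the traversal. Therefore
\begin{equation}\label{eq:tau}
\tau\le\prod_j(2c_j-1)!!=\prod_{t=1}^k\bigl(1+2\,\#\{s<t:i_s=i_t\}\bigr).
\end{equation}

\emph{Step 3: counting.} We have $\Sigma_{ij}\le(R/r)^2\Gamma_{ij}$, where $\Gamma_{ij}=\mathbf 1_{i\le m}+\mathbf 1_{j\le m}$. Equality holds for $V=RJ$. Expand $\prod_t\Gamma_{i_{t-1}i_t}$ into $2^k$ products of indicators, and replace $\mathbf 1_{i_0\le m}$ by $1$. In each product, every $i_t$ with $t\ge1$ ranges over either $[m]$ or $[d]$. Without the weight $\tau$, the total is thus a polynomial $\tilde u_k(m,d)$, with one monomial for each product.

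With the weight \eqref{eq:tau}, sum over $i_k,i_{k-1},\dots,i_1$ in turn. Each factor $m$ or $d$ increases by at most $2k$. So \eqref{eq:walk} is at most $(R/r)^{2k}\tilde u_k(m+2k,d+2k)$. If $V=RJ$ and $i_0\le m$, it is at least $(R/r)^{2k}\tilde u_k(m,d)$, since $\tau\ge1$.

Finally, $\tilde u_k(m,d)=(\Gamma^k\mathbf 1)_1$, where $\mathbf 1$ is the all-ones vector. Direct multiplication gives $(\Gamma-mI)^2\mathbf 1=md\,\mathbf 1$. Solving this recursion from $\tilde u_0=1$ and $\tilde u_1=m+d$ gives \eqref{eq:u} for all integers $1\le m\le d$. Hence $\tilde u_k=u_k$ as polynomials. Both bounds now follow from Step~1.
\end{proof}

\begin{lem}[Asymptotic normality]\label{lem:clt}
Fix $K_0\ge1$ and suppose that $\kappa_d=O(1)$. Uniformly over $n$, $\|V\|\le R$ and $H\ne0$, the variable $T=\sum_{k<K_0}g_k^\diamond(\Xi)$ is within total variation distance $O(d^{-1/2})$ of $\cN(0,\Var T)$.
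\end{lem}
\begin{proof}
Scale $H$ so that $\|H\|_F=1$. The term $k=0$ then gives $\Var T\ge1$. The polynomials depend on $\Theta$ only through $\Theta V^\top$ and $\Theta H^\top$. After a rotation on the right, we may therefore assume that $n\le2d$.

For $\Theta=\Xi+i\Xi'$ and $\Lambda=\Lambda(\Theta)$, we have $\|\Theta\|=O(\sqrt d)$ and $\|\Lambda\|=O(1)$. For $\|A\|_F=1$, we have $\|\Lambda(A)\|_F\le2R/r=O(d^{-1/2})$. The derivative of $g_k$ in a unit direction $A$ is a sum of boundedly many terms
\[
\ip A{\Lambda^kH},\qquad \ip\Theta{\Lambda^a\Lambda(A)\Lambda^bH}.
\]
The second derivative in unit directions $A,A'$ is a sum of boundedly many terms
\[
\ip A{\Lambda^a\Lambda(A')\Lambda^bH},\qquad \ip\Theta{\Lambda^a\Lambda(A)\Lambda^b\Lambda(A')\Lambda^cH},
\]
and of the same terms with $A$ and $A'$ exchanged.

In each trace, use the Frobenius norm on $H$ and on the factor containing $A$, and the operator norm on all other factors. The resulting bounds do not depend on $A$ or $A'$. They are $O(1)$ for the gradient and $O(d^{-1/2})$ for the Hessian. Averaging over $\Xi'$ preserves them, by Jensen's inequality. Now apply \eqref{eq:chat}.
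\end{proof}

In the next three proofs, $V$ and $V'$ are adjacent, $H=V'-V$, $V_t=V+tH$ and $Y_t=MV_t+\Xi$. By convexity, $\|V_t\|\le R$ for $t\in[0,1]$. Let $s_t$ be the variable $s^{(K)}$ built from $(V_t,H)$. For a measurable set $E$, the function $p(t)=\Pr(Y_t\in E)$ is $C^1$, and Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:pprime}
p'(t)=\E[\mathbf 1_E(Y_t)\,s_t].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $\lambda<1$ and $\gamma>0$, formula \eqref{eq:u} gives
\begin{equation}\label{eq:F}
\sum_{k\ge0}(k+1)\kappa^{2k}u_k(\gamma,1)=\frac1{2\gamma}\sum_\pm\frac{\gamma\pm\sqrt\gamma}{\bigl(1-\kappa^2(\gamma\pm\sqrt\gamma)\bigr)^2}=F .
\end{equation}
For $\gamma=0$, only $k=0$ and $k=1$ contribute, and the sum is $1+2\kappa^2=F$.

Take $K=\lfloor\sqrt d\rfloor$, and put $b_k=(R/r)^{2k}u_k(m+2k,d+2k)$. By homogeneity, $b_k\to\kappa^{2k}u_k(\gamma,1)$ for fixed $k$. Since $\lambda<1$, we can choose $\eta_0>0$ such that
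\[
x:=(\kappa+\eta_0)^2\Bigl(\gamma+\eta_0+\sqrt{(\gamma+\eta_0)(1+\eta_0)}\Bigr)<1 .
\]
For large $d$ and all $k\le K$, we then have $b_k\le(\kappa+\eta_0)^{2k}u_k(\gamma+\eta_0,1+\eta_0)\le Cx^k$, with $C$ independent of $k$ and $d$. By \eqref{eq:Mv}, $\E\|MH\|_F^2=(1+\frac{d+1}r)\|H\|_F^2$. Applying Lemma~\ref{lem:norm} with $W=H$, and given $M$ with $W=MH$, we obtain
\begin{equation}\label{eq:tail}
\E\,g_k^\diamond(\Xi)^2\le(k+1)b_k\Delta^2\le C(k+1)x^k\Delta^2,\qquad
\E\,h_K^\diamond(\Xi)^2\le C(K+1)x^K(d+2)\Delta^2\to0 .
\end{equation}

Fix $\eta>0$. By \eqref{eq:tail} there is a fixed $K_0$ such that the sum $T_t$ of the first $K_0$ terms of $s_t$ satisfies $\|s_t-T_t\|_{L^2}\le\eta$ for large $d$. By \eqref{eq:F}, $\Var T_t\le\mu^2F+o(1)$. By Lemma~\ref{lem:clt}, on an enlarged probability space there is $Z\sim\cN(0,\Var T_t)$ with $\Pr(Z\ne T_t)=o(1)$. The Cauchy--Schwarz inequality gives $\E|Z-T_t|=o(1)$.

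All these estimates are uniform in $V$, $V'$ and $t$. So \eqref{eq:pprime} and \eqref{eq:half} show that, for large $d$ and every $E$,
\[
|p'(t)|\le\mu\sqrt F\,\cI(p(t))+2\eta .
\]
For any $\beta\in(0,1/2)$, Lemma~\ref{lem:path} yields
\[
\limsup\delta_1(\eps)\le\delta_G\bigl(\eps;\ \mu\sqrt F+2\eta/\cI(\beta)\bigr)+(1+e^\eps)\beta .
\]
Let $\eta\to0$ and then $\beta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First let $\lambda<1$. Take $V=RJ$ and $H=-\Delta J/\sqrt m$. Then $V_t=\theta_tV$, where $\theta_t=1-t\Delta/(R\sqrt m)\to1$ uniformly in $t$. In particular, the pair is adjacent for large $d$.

Let $\Lambda$ and $g_k$ be built from $(V,H)$. The corresponding polynomial at $V_t$ is $\theta_t^kg_k$. Fix $K_0\ge1$, and define the test statistic $T=\sum_{k<K_0}g_k^\diamond$. The two bounds of Lemma~\ref{lem:norm} give
\[
\Var T(\Xi)\to v:=\mu^2\sum_{k<K_0}(k+1)\kappa^{2k}u_k(\gamma,1).
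\]

\emph{Step 1: the fluctuations of $T(Y_t)$ are those of $T(\Xi)$.} We claim that, uniformly in $t$,
\begin{equation}\label{eq:fluct}
\Var\bigl(T(Y_t)-T(\Xi)\bigr)=O(r/d).
\end{equation}
By the Poincar\'e inequality, it suffices to show that the gradients in $\Xi$ and in $G$ are both $O(\sqrt{r/d})$.

By Lemma~\ref{lem:norm}, $\nabla T(y)=\sum_{k<K_0}(k+1)\,\E_{\Xi'}\Lambda(y+i\Xi')^kH$. Write $\Lambda(Y_t+i\Xi')=\Lambda_0+D$, where $\Lambda_0=\Lambda(\Xi+i\Xi')$ and $D=\Lambda(MV_t)$. We have $\|\Lambda_0\|=O(1)$, so $\|\nabla T(\Xi)\|_F=O(1)$. Moreover,
\[
R^2/r=O(r/d),\qquad \|M\|=O(d/r),\qquad \|MJ\|_F\le\|G\|\,\|G^\top J\|_F/r=O(\sqrt{dm/r}).
\]
Hence $\|D\|=O(1)$ and $\|D\|_F=O(\sqrt{mr/d})$. Telescoping $(\Lambda_0+D)^k-\Lambda_0^k$ and using $\|H\|=\Delta/\sqrt m$ shows that
\[
U:=\nabla T(Y_t)-\nabla T(\Xi)\quad\text{satisfies}\quad\|U\|_F=O(\sqrt{r/d}).
\]
The matrix $U$ is the gradient in $\Xi$.

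The gradient in $G$ is $\theta_t\Lambda(\nabla T(\Xi))G+\theta_t\Lambda(U)G$. Since $G$ is independent of $\Xi$, the first summand has mean squared norm at most $r\,\E\|\Lambda(\nabla T(\Xi))\|_F^2=O(r/d)$. The second has norm at most $(2R/r)\|U\|_F\|G\|=O(\sqrt{r/d})$. This proves \eqref{eq:fluct}. Together with Lemma~\ref{lem:clt}, it shows that $T(Y_t)-\E T(Y_t)$ converges in law to $\cN(0,v)$ for $t=0,1$.

\emph{Step 2: the mean moves by $v$.} Take $K=\lfloor\sqrt d\rfloor$ again. The variable $s_t$ is centred, and it is bounded in $L^2$ by \eqref{eq:tail}. Lemma~\ref{lem:score}, \eqref{eq:fluct} and orthogonality give
\[
\frac d{dt}\E T(Y_t)=\Cov(T(Y_t),s_t)=\Cov(T(\Xi),s_t)+o(1)=\sum_{k<K_0}\theta_t^k\|g_k\|_*^2+o(1)=v+o(1),
\]
uniformly in $t$. Thus $\E T(Y_1)-\E T(Y_0)\to v$.

\emph{Step 3: thresholding.} The event $\{T>\E T(Y_0)-x\sqrt v\}$ has limiting probability $\Phi(x+\sqrt v)$ under $V'$ and $\Phi(x)$ under $V$. By \eqref{eq:dG}, $\liminf\delta_1(\eps)\ge\delta_G(\eps;\sqrt v)$. As $K_0\to\infty$, we have $v\to\mu^2F$. With part (a), this settles the case $\lambda<1$.

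Now let $\lambda\ge1$, so that $\gamma>0$. Replacing $R$ by $cR$, where $0<c<\lambda^{-1/2}$, shrinks the set of adjacent pairs and preserves the hypotheses. Hence $\liminf\delta_1(\eps)\ge\delta_G(\eps;\mu\sqrt{F(c\kappa,\gamma)})$. By \eqref{eq:F}, $F(c\kappa,\gamma)\to\infty$ as $c\uparrow\lambda^{-1/2}$. So $\delta_1(\eps)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $K=d$. For $k\le d$, we have $k+1\le2^k$ and $u_k(m+2k,d+2k)\le u_k(3d,3d)=(6d)^k$. Lemma~\ref{lem:norm} therefore gives $\|g\|_*\le(\sqrt{12}\,\kappa_d)^k\|W\|_F$.

Put $y=\kappa_d\sqrt{24\log(1/\beta)}$, so that $y\le1/2$. Fix $t$ with $\bar p:=\min\{p(t),1-p(t)\}\ge\beta$, and let $q=1+2\log(1/\bar p)$. Then $2\le q\le2d+1$. Applying (W3), given $M$ in the case of the remainder, we get
\[
\|g_k^\diamond(\Xi)\|_{L^q}\le\sqrt{q-1}\,y^k\Delta,\qquad
\|h_d^\diamond(\Xi)\|_{L^q}\le\sqrt{q-1}\,y^d\Delta\,\|\tr M\|_{L^q}.
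\]
Since $r\tr M\sim\chi^2_{dr}$, we have $\|\tr M\|_{L^q}\le d+2q\le5d+2\le2^{d-1}$. So the centred variable $\xi=s_t-\ip\Xi H$ satisfies $\|\xi\|_{L^q}\le3y\Delta\sqrt{q-1}$.

Apply H\"older's inequality on the less likely of $\{Y_t\in E\}$ and its complement. With Lemma~\ref{lem:hazard}, this gives
\[
|\E[\mathbf 1_E(Y_t)\xi]|\le\bar p^{\,1-1/q}\|\xi\|_{L^q}\le10.2\,y\Delta\,\cI(p(t)).
\]
By \eqref{eq:half}, the Gaussian term $\ip\Xi H$ contributes at most $\Delta\,\cI(p(t))$ to $|p'(t)|$. Since $10.2\sqrt{24}<50$, Lemma~\ref{lem:path} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:public}]
For a unit vector $v$, \eqref{eq:Mv} gives
\[
\frac{\|Mv\|^2}{1+d/r}=\frac Xr\cdot\frac{X+\|z\|^2}{r+d}\to1\quad\text{in }L^1 .
\]
Averaging over columns shows that $\|MH\|_F^2/((1+d/r)\|H\|_F^2)\to1$ in $L^1$, uniformly in $H\ne0$. With $M$ published, the profile of a pair is $\E\,\delta_G(\eps;\|MH\|_F)$. The upper bound follows.

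For the lower bound, let $V=\frac R2[e_1,\dots,e_{m-1},0,\dots,0]$. Let $V'$ be $V$ with column $m$ replaced by $\Delta e_1$. These matrices are adjacent. Under both, the first $m-1$ output columns are $P+\Xi_-$, where $P=\frac R2M[e_1,\dots,e_{m-1}]$ has rank at most $r$.

Let $\hat P$ be the rank-$r$ truncated singular value decomposition of $P+\Xi_-$, which is almost surely unique. Then $\hat P-P$ has rank at most $2r$ and operator norm at most $2\|\Xi_-\|$. So $\E\|\hat P-P\|_F^2=O(rd)$. The law of $\hat P-P$ is invariant under simultaneous permutations of the first $m-1$ rows and the $m-1$ columns. Hence
\[
\E\|(\hat P-P)e_1\|^2=O(rd/m)=o(R^2d/r).
\]
The unit vector $\hat u$ along $\hat Pe_1$ therefore satisfies $\ip{\hat u}{Me_1}/\sqrt{1+d/r}\to1$ in probability. It is independent of the noise in column $m$. Its inner product with output column $m$ is thus $\cN(0,1)$ under $V$, and converges to $\cN(\nu,1)$ under $V'$. Thresholding gives the claim.
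\end{proof}

\subsection{Proofs for small rank}
\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\Pi$ be the orthogonal projector onto the range of $M$, and let $H=V'-V\ne0$. Given $M$, the output is an invertible function of $\Pi(V+\sigma\Xi)$. So it is a Gaussian mechanism with ratio $\|\Pi H\|_F/\sigma\le\mu\sqrt X$, where $X=\|\Pi H\|_F^2/\|H\|_F^2$.

By the singular value decomposition of $H$, the variable $X$ is a convex combination of at most $m$ variables $\|\Pi u_j\|^2$, for fixed unit vectors $u_j$. Each is distributed as $\mathsf B$. Jensen's inequality gives
\begin{equation}\label{eq:cx}
\E\,\psi(X)\le\E\,\psi(\mathsf B)\quad\text{for every convex }\psi .
\end{equation}

(a) Conditioning on $M$ bounds the profile of the pair by $\delta_G(\eps;\mu\sqrt a)+\Pr(X>a)$. The union bound gives $\Pr(X>a)\le m\Pr(\mathsf B>a)$.

For the factor $e$ we use a standard comparison for log-concave tails (see~\cite{Bentkus}). For $2\le r\le d-2$, the density of $\mathsf B$ is log-concave, and hence so is its tail. With $h$ the hazard rate at $a$, this gives $\Pr(\mathsf B>x)\le\Pr(\mathsf B>a)e^{-h(x-a)}$ for all real $x$. Put $b=a-1/h$. By Markov's inequality and \eqref{eq:cx},
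\[
\Pr(X>a)\le h\,\E(X-b)_+\le h\int_b^\infty\Pr(\mathsf B>x)\,dx\le e\Pr(\mathsf B>a).
\]

(b) Publishing $M$ can only increase $D_\alpha$. With $M$ published,
\[
e^{(\alpha-1)D_\alpha}=\E\exp\Bigl(\frac{\alpha(\alpha-1)\|H\|_F^2}{2\sigma^2}\,X\Bigr).
\]
So \eqref{eq:cx} gives the upper bound. With $M$ published, the bound is attained by any $H$ of rank one and norm $\Delta$.

Now let $n>r$ and $U=[e_1,\dots,e_r]$. Take $V=[\Delta e_1,tU,0]$ and $V'=[0,tU,0]$. Keep the first output column, and divide the next $r$ columns by $t$. As $t\to\infty$, the divided columns converge almost surely to $MU$. This matrix determines $M$, because $M=MU(U^\top MU)^{-1}(MU)^\top$ almost surely. The limiting experiment is therefore the rank-one experiment with $M$ published. R\'enyi divergence does not increase under post-processing, and it is jointly lower semicontinuous under weak convergence on Polish spaces~\cite{vEH}. Hence the supremum equals the upper bound.
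\end{proof}

\end{document}
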